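\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\WL}{\mathrm{WL}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\Z}{\mathbb{Z}}

\title{Simulating the Weisfeiler-Lehman Test with $O((\log\log n)^2)$ Bits per Node and Almost Linear Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) can simulate the Weisfeiler-Lehman (WL) test on $n$-node graphs with features of $O(\log n)$ bits and combine functions of size $\polylog(n)$. This looks like the limit for efficient simulation, since a shorter feature cannot hold the color of its node.

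We reduce both quantities exponentially while keeping the depth almost linear. For every $T\le n$, a GNN with $T\cdot n^{o(1)}$ layers and random weights simulates $T$ iterations of the test on any graph with high probability. Its features, including all working memory, have $O((\log\log n)^2)$ bits. It aggregates by summing modulo primes of $O(\log\log n)$ bits, and its combine functions have size $\poly(\log\log n)$. The nodes never store their colors. They store a random sketch from which the coloring can be recovered locally. For GNNs whose features and aggregates both have $b$ bits, our value of $b$ is optimal up to a square, and we prove that a slowdown by a factor $\Omega(\log n/b)$ is necessary.
\end{abstract}

\section{Introduction}

A message passing Graph Neural Network (GNN) keeps a feature at every node of a graph. Each layer updates this feature from its old value and a symmetric aggregate over the neighbors. Xu et al.~\cite{xu} and Morris et al.~\cite{morris} proved that such networks can distinguish exactly the graphs that the Weisfeiler-Lehman (WL) test~\cite{wl} distinguishes. Their networks are large, and Grohe~\cite{grohe} called for a closer study of the size, width and depth that this equivalence needs.

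Aamand, Chen, Indyk, Narayanan, Rubinfeld, Schiefer, Silwal and Wagner~\cite{aamand} asked how small a GNN can be made before it loses this power. They showed that $O(\log n)$-bit features and combine functions of size $\polylog(n)$ suffice if the weights are random. They also gave logarithmic lower bounds. Those bounds concern simulations that spend a constant number of layers on each WL iteration, so they leave open whether a somewhat deeper network can be much narrower.

There is a good reason to expect that it cannot. Extra layers make it easy to shorten the \emph{messages}, since a color can be sent in pieces. They do not obviously reduce the \emph{memory} of a node. The test may use $n$ colors and run for nearly $n$ iterations, each of which needs the coloring produced by the previous one. A node with $o(\log n)$ bits cannot remember its color, and recomputing the color recursively from the start takes exponentially many layers.

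\paragraph{Our Results.}
We show that the memory can nevertheless be reduced exponentially at almost no cost in the exponent of the depth. Theorem~\ref{thm:main} gives a GNN that simulates $T$ iterations of the test with
\[
O((\log\log n)^2)\text{ bits per node}\qquad\text{and}\qquad T\cdot n^{O(1/\log\log n)}\text{ layers}.
\]
The memory bound holds at every node and layer, on all graphs, with no restriction on the degrees. As in~\cite{aamand}, the weights come from a distribution that does not depend on the graph, and the error probability is $1/\poly(n)$. All nodes use the same weights. There are no identifiers, random node features or global aggregations. Table~\ref{tab} compares the result with earlier simulations.

\begin{table}[h]
\centering
\caption{Simulations of the WL test. The first two rows are taken from~\cite{aamand}.}\label{tab}
\begin{tabular}{lccc}
\toprule
Construction & Feature size & Combine function & Layers per iteration\\
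\midrule
Xu et al.~\cite{xu} & $O(n)$ & $\Omega(2^n)$ & $1$\\
Morris et al.~\cite{morris} & $O(n)$ & $\poly(n)$ & $1$\\
Rosenbluth and Grohe~\cite{rg} & $\poly(n)$ bits & $O(1)$ & $\poly(n)$\\
Aamand et al.~\cite{aamand} & $O(\log n)$ bits & $\polylog(n)$ & $1$\\
\midrule
This paper & $O((\log\log n)^2)$ bits & $\poly(\log\log n)$\textsuperscript{*} & $n^{o(1)}$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize\textsuperscript{*}With sums modulo a small prime. With ordinary integer sums, $O(\log n)$ ReLU units suffice.}
\end{table}

Since $n$ distinct labels do not fit into so few bits, a node outputs its final label one bit at a time. If only one given pair of nodes has to be separated, a single feature suffices with probability $1-o(1)$.

Section~\ref{sec:lower} gives lower bounds for GNNs in which the aggregates, like the features, have $b$ bits. Such a GNN needs $b\ge(1-o(1))\log\log n$, and it needs $\Omega(\log n/b)$ layers per iteration, even on average over $\sqrt n$ iterations. In this model the logarithmic size of~\cite{aamand} is therefore optimal at constant slowdown, and exponentially far from optimal at slowdown $n^{o(1)}$.

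The construction also gives a randomized polynomial-time algorithm for the WL test with $O(n(\log\log n)^2)$ bits of working memory (Corollary~\ref{cor:space}). Standard algorithms, such as the one in~\cite{bbg}, store the coloring, which takes $\Theta(n\log n)$ bits.

\paragraph{Related work.}
The closest work is~\cite{aamand}, from which we take the randomized setting and the use of small-bias vectors to compare multisets. Cui, Guo, Wei and Su~\cite{cui} study the depth, message size and randomness needed for one WL iteration. They leave local memory unrestricted, and their upper bounds use at least logarithmically many bits of it.

Several constructions reduce the number of neurons by using numbers of high precision. Amir et al.~\cite{amir} and Bravo et al.~\cite{bravo} use analytic activations over the reals, and the latter need only one-dimensional features. Kojelis and Lutz~\cite{kl} obtain integer weights under Schanuel's conjecture, still with real features. Rosenbluth and Grohe~\cite{rg} give a recurrent ReLU GNN of constant size whose features have polynomially many bits. On the negative side, Khalife and Basu~\cite{kb} show that a piecewise polynomial GNN of fixed size and depth cannot match the test, and Loukas~\cite{loukas} proves tradeoffs between depth and width for other graph problems.

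Our tools include the register programs of Barrington~\cite{barrington} and of Ben-Or and Cleve~\cite{bc}, which also underlie catalytic computation~\cite{catalytic}, the isolation lemma of Valiant and Vazirani~\cite{vv}, small-bias spaces~\cite{nn}, and the geometric sampling of Flajolet and Martin~\cite{fm}. The new ingredient is the sketch of a coloring and its analysis, in Lemmas~\ref{lem:chain} and~\ref{lem:decode}.

\subsection{Preliminaries}

\paragraph{Notation.}
Graphs are simple and undirected, with at most $n$ nodes, and $n$ is sufficiently large. The neighborhood $N(v)$ does not contain $v$. Logarithms are binary, $\lambda=\lceil\log n\rceil$, and $[q]=\{0,\dots,q-1\}$. We fix a constant $\gamma\ge1$ and aim for error probability $n^{-\gamma}$. Implicit constants may depend on $\gamma$. We let $\kappa$ be the least even integer that is at least $(\gamma+6)\log n$.

We identify a function on the nodes with the partition into its level sets. The coarsest common refinement of two partitions is written $P\vee P'$.

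\paragraph{GNNs.}
In a \emph{$b$-bit GNN}, each node $v$ holds a feature $x_v\in\{0,1\}^b$, initially zero, and has no other memory. A layer consists of a commutative monoid with at most $2^b$ elements, a message function $\psi$ with values in this monoid, and a combine function $\phi$. It performs the update
\[
x_v\leftarrow\phi\Big(x_v,\sum_{w\in N(v)}\psi(x_w)\Big).
\]
All three may change from layer to layer. Our constructions only use the monoids $\Z_p$. Remark~\ref{rem:relu} translates them to ReLU networks with ordinary sums.

\paragraph{Weisfeiler-Lehman (WL) Test.}
For a partition $P$ of the nodes, let $\WL(P)$ be the partition in which $u$ and $v$ are together if they are together in $P$ and have equally many neighbors in each class of $P$. If $P$ refines $P'$, then $\WL(P)$ refines $\WL(P')$. Let $\chi_0$ have a single class and let $\chi_{t+1}=\WL(\chi_t)$. The sequence is constant from $\chi_n$ on. The \emph{level} of a pair $(u,v)$ is the least $t$ such that $\chi_t$ separates $u$ and $v$. The test distinguishes two graphs if, on their disjoint union, some class contains different numbers of nodes from the two graphs.

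\paragraph{Simulating WL with GNNs.}
Some layers are designated as output layers. The \emph{label} of a node is the sequence of the first bits of its feature at these layers.

\begin{definition}
A distribution over GNNs \emph{simulates $T$ iterations with error $\delta$} if, for every graph with at most $n$ nodes, with probability at least $1-\delta$ all pairs separated by $\chi_T$ receive different labels.
\end{definition}

Nodes in one class of $\chi_n$ have equal features in every GNN, by induction on the layers. For $T=n$ a successful simulation thus produces exactly the partition computed by the test.

A random vector in $\{0,1\}^N$ is \emph{$\epsilon$-biased} if each nonempty set of coordinates has odd sum with probability between $(1-\epsilon)/2$ and $(1+\epsilon)/2$. Alon, Goldreich and Mansour~\cite{agm} proved that such a vector is within statistical distance $N^K\epsilon$ of a vector of $K$-wise independent uniform bits.

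\subsection{Overview of Our Techniques}

Both of our constructions work in phases. After phase $t$, the nodes hold a short random \emph{sketch}. It has the property that $k$ rounds of refinement, started from the sketch, recover every distinction made by $\chi_t$. Here $k=O(\log n/\log\log n)$, however large $t$ is. So few rounds can be evaluated recursively in polynomially many layers and with very little memory. Phase $t+1$ uses this to compute the next sketch directly from the current one. The main task is to design a sketch with the recovery property.

\paragraph{Construction 1 (Section~\ref{sec:first}).}
Let each node store an $r$-bit hash of its color. Many colors collide. However, if two nodes have different colors for some reason, then that reason can be found among their neighbors. If they are still together after $k$ rounds of refinement, then two of their neighbors, forming a pair of smaller level, are still together after $k-1$ rounds. Repeating this gives a chain of $k$ hash collisions. The levels along the chain are distinct, which makes the collisions independent. When the degrees are at most $\Delta$, each step of the chain has $O(\Delta^2)$ choices, so $r=O(\log\Delta)$ suffices for a union bound.

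\paragraph{Construction 2 (Section~\ref{sec:second}).}
In general a step has $s^2$ choices, where $s$ is the number of classes on which the two neighborhoods differ. If $s$ is large, we can separate the pair directly by tagging classes at a rate of about $1/s$. But each of the $k$ rounds has its own partition and needs its own tags, and a few nodes would receive more tags than they can store.

We group the sampling rates into $O(\log\log n)$ scales, and let a node keep only a constant number of tags of each scale. Now a step with many choices can survive if the lists of the relevant nodes are full. The key observation is that the two nodes of a surviving pair have \emph{identical} lists. Either both have room at some scale, which limits the number of choices, or both have been sampled many times at a low rate. The latter event can be charged to whichever node is new to the chain, and it is unlikely enough to pay for the extra choices.

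\section{First Construction: Graphs of Small Degree}\label{sec:first}

This section sets up the framework for both constructions and applies it to graphs of small degree. For an integer $r\ge\log\log n$, put
\[
k=\lceil2(\gamma+5)\log n/r\rceil,
\]
so that $k\le\kappa$ and $n^22^{-rk/2}\le n^{-\gamma-3}$.

\begin{definition}[Sketch and Decoding]
Let $P_0$ be a partition and let $P_{h+1}=\WL(P_h)$. A \emph{sketch of $P_0$} gives each node $v$ a string, from which fixed functions extract a \emph{hash} $c(v)\in\{0,1\}^r$ and strings $a_0(v),\dots,a_{k-1}(v)$. The hash must be constant on the classes of $P_0$, and $a_h$ must be constant on the classes of $P_h$. Define
\[
Q_0=c,\qquad Q_{h+1}=\WL(Q_h\vee a_h).
\]
The \emph{decoding} of the sketch is $Q_k$. We call the index $h$ a \emph{height}.
\end{definition}

By induction, $P_h$ refines $Q_h\vee a_h$ for every $h<k$.

\paragraph{Implementation of Neural Network.}
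The nodes cannot store the decoding, but they can compute random functions of it. The following lemma is proved in Appendix~\ref{app:first}.

\begin{lemma}\label{lem:draw}
Let $0\le h\le k$ and $\epsilon=n^{-2\kappa-\gamma-4}$. There is a random sequence of $(\log n)^{O(k)}$ layers with the following effect on every graph and every stored sketch. It leaves the sketch unchanged and gives each node one bit. These bits are constant on the classes of $\WL^h(Q_k)$, and they form an $\epsilon$-biased vector indexed by those classes.

The layers use $O(\log\log n)$ bits of additional memory and sum modulo primes of $O(\log\log n)$ bits. Their message and combine functions have Boolean circuits of size polynomial in $\log\log n$ and in the size of the largest circuit extracting one of $c,a_0,\dots,a_{k-1}$.
\end{lemma}

We call one use of the lemma a \emph{draw}. Different draws use independent randomness. The GNN starts from the all-zero sketch, whose decoding refines $\chi_0$, and repeats the following phase $T$ times.
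\begin{enumerate}[leftmargin=*]
\item Let $Q_k$ be the decoding of the current sketch, and define $P_0=\WL(Q_k)$. Lemma~\ref{lem:draw} provides draws on each of $P_0,\dots,P_{k-1}$.
\item Using $\polylog(n)$ draws, write a sketch of $P_0$ into a second part of the feature.
\item Replace the old sketch by the new one.
\end{enumerate}
Finally, the GNN outputs $\lceil(\gamma+3)\log n\rceil$ draws on the decoding of the last sketch.

In the first construction, Step 2 makes $r$ draws on $P_0$ and stores them as the hash $c$. The strings $a_h$ are empty.

\paragraph{Correctness of Construction.}
Given the old sketch, a draw is within statistical distance $n^{-\gamma-4}$ of a vector of $2\kappa$-wise independent uniform bits on the classes. We call such a vector an \emph{ideal draw}. It suffices to prove the following \emph{recovery property}.
\begin{quote}
If $P_0$ refines $\chi_t$, and a sketch of $P_0$ is made from independent ideal draws, then its decoding refines $\chi_t$ with probability at least $1-2n^{-\gamma-3}$.
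\end{quote}
Indeed, if the current decoding refines $\chi_{t-1}$, then the partition $P_0$ of Step 1 refines $\chi_t$. Passing to ideal draws costs at most $n^{-\gamma-3}$ per phase. After $T\le n$ phases, the decoding therefore refines $\chi_T$ except with probability $3n^{-\gamma-2}$. The output bits separate all its classes except with probability $n^{-\gamma-1}+n^{-\gamma-3}$. The total error is at most $n^{-\gamma}$.

We now describe what a failure of recovery looks like, for an arbitrary sketch. Fix $P_0$ refining $\chi_t$, and fix a representative node in every class of every $P_h$. For nodes $u,v$ and a set $C$ of nodes, let
\[
\mu_{uv}(C)=|N(u)\cap C|-|N(v)\cap C|,\qquad \supp_h(u,v)=\{C\in P_h:\mu_{uv}(C)\ne0\}.
\]

\begin{definition}[Chain]
A \emph{chain} is a sequence of pairs $(u_k,v_k),\dots,(u_0,v_0)$ whose levels are at most $t$ and strictly decrease, such that for each $h<k$ the nodes $u_h,v_h$ are the representatives of two classes in $\supp_h(u_{h+1},v_{h+1})$. It is \emph{bad} if $u_k,v_k$ are together in $Q_k$ and, for each $h<k$, the nodes $u_h,v_h$ are together in $Q_h\vee a_h$.
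\end{definition}

The set of chains does not depend on the sketch. Only the property of being bad does.

\begin{lemma}\label{lem:chain}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $Q_k$ does not refine $\chi_t$, then there is a bad chain.
\item In any chain, regard the pairs $(u_h,v_h)$ with $h<k$ as edges between the classes of $P_0$ that contain their nodes. These $k$ edges form a forest.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Start with a pair $(u_k,v_k)$ of level at most $t$ that is together in $Q_k$. Suppose that $(u_{h+1},v_{h+1})$ is together in $Q_{h+1}$ and has level $s\le t$. Write $\mu=\mu_{u_{h+1}v_{h+1}}$. By the definition of the level, some class $D$ of $\chi_{s-1}$ has $\mu(D)\ne0$. Hence some class $Z$ of $Q_h\vee a_h$ has $\mu(Z\cap D)\ne0$. The definition of $Q_{h+1}$ gives $\mu(Z)=0$, so $\mu(Z\setminus D)\ne0$ as well.

Both $Z\cap D$ and $Z\setminus D$ are unions of classes of $P_h$. Each therefore contains a class in $\supp_h(u_{h+1},v_{h+1})$. Let $u_h$ and $v_h$ be the representatives of two such classes, one from each set. They both lie in $Z$, and $\chi_{s-1}$ separates them. This extends the chain.

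(ii) Every class of $P_0$ lies within a class of $\chi_t$, so no edge is a loop. Suppose that there is a cycle, possibly of length two, and let $s$ be the smallest level on it. Exactly one edge of the cycle has level $s$, and its ends lie in different classes of $\chi_s$. Every other edge has larger level, so its ends lie in the same class of $\chi_s$. Going around the cycle gives a contradiction.
\end{proof}

A bad chain has $c(u_h)=c(v_h)$ for all $h$. By part (ii) and $2k$-wise independence, a fixed chain satisfies these equations for all $h<k$ with probability exactly $2^{-rk}$.

If the degrees are at most $\Delta$, then each support has at most $2\Delta$ classes, and there are at most $n^2(2\Delta)^{2k}$ chains. For $r\ge4\log(2\Delta)$, a bad chain exists with probability at most $n^22^{-rk/2}\le n^{-\gamma-3}$. This proves the recovery property.

\paragraph{Complexity of the GNN.}
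Take $r=\lceil4\log(2\Delta)+\log\log n\rceil$. A feature holds two hashes and the working memory of a draw. Each draw takes $(\log n)^{O(k)}=\poly(n)$ layers. We obtain the following.

\begin{theorem}
On graphs of maximum degree at most $\Delta$, a distribution over $O(\log\Delta+\log\log n)$-bit GNNs with $\poly(n)$ layers simulates $n$ iterations with error $n^{-\gamma}$.
\end{theorem}

\section{Second Construction: All Graphs via Sampling at Many Scales}\label{sec:second}

We keep the phases of Section~\ref{sec:first} and change only the sketch. Put
\[
M=32\kappa,\qquad E_0=\lceil\log(2M)\rceil,\qquad E_i=2^iE_0,
\]
and let $I$ be the least positive integer with $E_I\ge\lambda$. Both $E_0$ and $I$ are $O(\log\log n)$, and both $k$ and $2I+2$ are at most $2^{E_0}$. The hash length may be any integer with $18E_0\le r\le\log n$.

A \emph{proposal} consists of a \emph{rank} and a \emph{bucket}. The rank is the number of leading zeros among $\lambda$ random bits. It equals $g<\lambda$ with probability $2^{-g-1}$, and it is at least $E$ with probability at most $2^{-E}$. The bucket consists of $\lceil\log(8M^2)\rceil$ further random bits.

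\paragraph{Implementation of Neural Network.}
Besides its hash, a node stores one list for each \emph{family} $f\in\{1,2\}$ and each \emph{scale} $i\in\{1,\dots,I\}$. A list is \emph{full} when it has $32$ entries. The two families play symmetric roles, and we use two only to obtain independence in the analysis. A sketch of $P_0$ is written as follows.
\begin{enumerate}[leftmargin=*]
\item Make $r$ draws on $P_0$ and store them as $c$. Start with empty lists.
\item For $h=0,\dots,k-1$ in this order, and for each $f$ and $i$:
\begin{enumerate}
\item Use fresh draws on $P_h$ to give every class of $P_h$ a proposal $(g,\beta)$.
\item A node appends $(h,g,\beta)$ to its list $(f,i)$ if $g\ge E_i$ and that list is not full.
\end{enumerate}
\end{enumerate}
The string $a_h(v)$ consists of the lists of $v$, with all entries of height greater than $h$ replaced by blanks. Entries are never removed, so $a_h(v)$ is the content of the lists just after height $h$. Since $P_h$ refines $P_0,\dots,P_{h-1}$, it is constant on the classes of $P_h$, as a sketch requires.

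\paragraph{Correctness of Construction.}
We first record that a large set of classes is very likely to contain one with a unique proposal of high rank. The proof is in Appendix~\ref{app:second}.

\begin{lemma}\label{lem:isolate}
Let $E\ge0$ be an integer, and let $X$ be a set with $M2^{E+1}\le|X|\le n$ whose elements receive $2\kappa$-wise independent proposals. With probability at least $1-9\cdot2^{-\kappa}$, some proposal of rank at least $E$ is received by exactly one element of $X$.
\end{lemma}

The next lemma is the main step of the paper.

\begin{lemma}\label{lem:decode}
The sketch of this section has the recovery property on every graph.
\end{lemma}

\begin{proof}
For nodes $u,v$, a height $h<k$, a family $f$ and a scale $i\le I$, define
\[
X_h^{f,i}(u,v)=\{C\in\supp_h(u,v):\text{list $(f,i)$ of $C$ is not full before height }h\}.
\]
Also put $X_h^{f,I+1}(u,v)=\supp_h(u,v)$. Each of these sets is determined by the proposals of family $f$ at heights below $h$. Call $X_h^{f,i}(u,v)$ \emph{small} if it has at most $2^{2E_i}$ elements. For $i=I+1$ it is always small, because $2^{E_I}\ge n$.

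\emph{Step 1: large sets separate the pair.} Condition on all proposals at heights below $h$, and suppose that $X=X_h^{f,i}(u,v)$ is not small. Then $|X|>2^{2E_i}\ge M2^{E_i+1}$. By Lemma~\ref{lem:isolate}, except with probability $9\cdot2^{-\kappa}$, some class $C\in X$ appends an entry to list $(f,i)$ at height $h$ that no other class of $X$ appends. The remaining classes of $\supp_h(u,v)$ append nothing to this list, since it is full. Thus $C$ is the only class in $\supp_h(u,v)$ with its value of $a_h$. It follows that $u$ and $v$ have different numbers of neighbors with this value, and $Q_{h+1}$ separates them.

There are at most $2kIn^2$ choices of $u,v,h,f,i$. So, except with probability $18kIn^22^{-\kappa}\le n^{-\gamma-3}$, the following holds:
\begin{equation}\label{eq:small}
\text{if $u,v$ are together in $Q_{h+1}$, then all the sets $X_h^{f,i}(u,v)$ are small.}
\end{equation}
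By Lemma~\ref{lem:chain}(i), it remains to bound the probability that \eqref{eq:small} holds and a bad chain exists.

\emph{Step 2: the type of a bad chain.} Consider a bad chain and a height $h<k$. Since $a_h(u_h)=a_h(v_h)$, the nodes $u_h$ and $v_h$ have the same lists before height $h$. Let $j_h$ be the largest scale at which one of these lists is full, and let $f_h$ be the first family that has a full list at this scale. If no list is full, put $j_h=0$ and $f_h=1$. The sequence $(j_h,f_h)_{h<k}$ is the \emph{type} of the chain. There are at most $(2I+2)^k\le2^{kE_0}$ types.

Fix a type. For $f\in\{1,2\}$ let
\[
H_f=\{h<k:j_h\ge1,\ f_h=f\},\qquad W_f=\sum_{h\in H_f}E_{j_h},\qquad W=W_1+W_2.
\]
We treat the case $W_1\ge W/2$. In the other case, exchange the two families in the rest of the proof. We use family $2$ to count the chains and family $1$ to bound their probability.

\emph{Step 3: counting.} Call a chain \emph{admissible} if, for every $h<k$, the set $X_h^{2,j_h+1}(u_{h+1},v_{h+1})$ is small and contains the classes of $u_h$ and $v_h$. If \eqref{eq:small} holds, then every bad chain of the fixed type is admissible, by the maximality of $j_h$.

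Admissibility depends only on the proposals of family $2$. Condition on all of them. Given $(u_{h+1},v_{h+1})$, an admissible chain has at most $2^{4E_{j_h+1}}=2^{8E_{j_h}}$ choices for $(u_h,v_h)$. Hence the number of admissible chains is at most
\begin{equation}\label{eq:count}
n^2\prod_{h<k}2^{8E_{j_h}}\le n^2\,2^{8W+8kE_0}.
\end{equation}

\emph{Step 4: probability.} Fix an admissible chain. Root each tree of the forest in Lemma~\ref{lem:chain}(ii), and let $w_h\in\{u_h,v_h\}$ be the end of the $h$th edge that is farther from the root. The nodes $w_0,\dots,w_{k-1}$ lie in distinct classes of $P_0$, and hence in distinct classes at every height. If the chain is bad and has the fixed type, then both of the following events occur:
\begin{enumerate}[label=(\alph*)]
\item $c(u_h)=c(v_h)$ for all $h<k$;
\item for each $h\in H_1$, there are $32$ heights at which the proposal of $w_h$ for list $(1,j_h)$ has rank at least $E_{j_h}$.
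\end{enumerate}
For (b) we used that the list is full at \emph{both} $u_h$ and $v_h$, so it does not matter which of them is $w_h$. The two events are independent of each other and of family $2$. Event (a) has probability $2^{-rk}$.

To bound (b), choose the $32$ heights for each $h\in H_1$, in at most $k^{32}$ ways for each. The proposals involved are all distinct, and at most $k$ of them share a scale and a height. They are therefore independent. For $j\ge1$ we have $k\le2^{E_0}\le2^{E_j/2}$, so
\[
\Pr[\text{(b)}]\le\prod_{h\in H_1}\big(k\,2^{-E_{j_h}}\big)^{32}\le2^{-16W_1}\le2^{-8W}.
\]
This cancels the factor $2^{8W}$ in \eqref{eq:count}. Summing over admissible chains and then over types, the probability that \eqref{eq:small} holds and a bad chain exists is at most
\[
2^{kE_0}\cdot n^2\,2^{8kE_0}\cdot2^{-rk}\le n^22^{-rk/2}\le n^{-\gamma-3}.
\]
Together with Step 1, this proves the lemma.
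\end{proof}

\paragraph{Complexity of the GNN.}
We account for each resource separately.
\begin{enumerate}[leftmargin=*]
\item \emph{Memory.} A list entry has $O(\log\log n)$ bits, and a sketch has at most $64I$ entries. A rank is computed from $\lambda$ successive draws with a counter. Two sketches and the working memory thus take $O(r+(\log\log n)^2)$ bits.
\item \emph{Depth.} A phase makes $\polylog(n)$ draws. Each takes $(\log n)^{O(k)}=n^{O(\log\log n/r)}$ layers.
\item \emph{Size.} Appending to a list, updating the counter and extracting $a_h$ are done by circuits of size polynomial in the feature length. By Lemma~\ref{lem:draw}, the same holds for all the other layers.
\end{enumerate}
Choosing $r=\lceil(\log\log n)^2\rceil$ gives our main result.

\begin{theorem}\label{thm:main}
For every constant $\gamma\ge1$ and every $1\le T\le n$, there is a distribution over $O((\log\log n)^2)$-bit GNNs with $T\cdot n^{O(1/\log\log n)}$ layers that simulates $T$ iterations of the WL test with error $n^{-\gamma}$. Each layer sums modulo a prime of $O(\log\log n)$ bits, and its message and combine functions are Boolean circuits of size $\poly(\log\log n)$.
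\end{theorem}

\begin{remark}[ReLU networks and ordinary sums]\label{rem:relu}
A Boolean gate is computed exactly by $O(1)$ ReLU units. To use the plain sum of binary feature vectors, as in~\cite{aamand}, keep the next message in binary as part of the feature. The integer sum of the messages is then a linear function of the aggregate, and it is less than $np$. For integers $z$ and $\theta$, the indicator of $z\ge\theta$ is $\mathrm{ReLU}(z-\theta+1)-\mathrm{ReLU}(z-\theta)$. Long division therefore gives the bits of the residue modulo $p$ with $O(\log n)$ units. The feature length and the depth keep their bounds.
\end{remark}

\begin{remark}[Readouts]\label{rem:readout}
Suppose that the test distinguishes two graphs within $T$ iterations, and run the GNN on their disjoint union. If the last decoding refines $\chi_T$, then the difference between the two graphs' class counts is a nonzero integer vector. Divide it by the largest power of two that divides all its entries, and reduce modulo $2$. This shows that each output bit has different sums over the two graphs with probability at least $(1-\epsilon)/2$. Sum readouts at the output layers thus distinguish the graphs with error $n^{-\gamma}$. Readouts from several layers are also used in~\cite{xu}.

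Alternatively, a node can keep $r$ output bits in its last feature. This separates any fixed pair of level at most $T$, except with probability $2^{-\Omega(r)}+n^{-\gamma}$.
\end{remark}

\begin{remark}[Average memory]
With ideal draws, the expected number of list entries at a node is at most $2Ik2^{-E_1}\le1$. Take $r=\lceil C\log\log n\rceil$ for a large constant $C$, and do not store the blanks. Then every node uses $O(\log\log n)$ bits in expectation at every layer, and the depth is $T\cdot n^{O(1/C)}$.
\end{remark}

\begin{corollary}\label{cor:space}
Given read-only adjacency lists of two graphs with $n$ nodes and $m$ edges in total, a randomized algorithm decides whether the WL test distinguishes them, with error $n^{-\gamma}$, in time $(n+m)n^{1+o(1)}$ and with $O(n(\log\log n)^2)$ bits of working memory.
\end{corollary}

\begin{proof}
Execute the GNN with $T=n$, storing the current and the next feature of each node, and compare the readouts of Remark~\ref{rem:readout}. By Appendix~\ref{app:first}, each draw is described by a random formula of size $n^{o(1)}$. Its layers can be generated in $n^{o(1)}$ time and space.
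\end{proof}

\section{Lower Bounds}\label{sec:lower}

The bounds in this section allow arbitrary monoids and arbitrary message and combine functions, and they hold for every error $\delta<1$. They use the assumption that an aggregate has at most $2^b$ values, so they do not apply to unbounded integer sums. Both rest on a standard fact: in a monoid with at most $m$ elements, the multiples $j\alpha$ of an element $\alpha$ are periodic for $j\ge m$, with period at most $m$.

\paragraph{Number of Bits.}
Let $m=2^b$. Since $m\alpha=(m+m!)\alpha$ for every $\alpha$, all nodes in two cliques of degrees $m$ and $m+m!$ have the same feature at every layer. The test separates the cliques in one iteration. A simulation therefore needs $2m+m!+2>n$, that is, $b\ge(1-o(1))\log\log n$. The feature size in Theorem~\ref{thm:main} is thus optimal up to a square.

\paragraph{Number of Layers.}
The communication bound of~\cite{aamand} says that $\Omega(\log n)$ bits must cross some edge in total. This would allow a narrow GNN to pay the cost once and then run at full speed. We show that in our model the cost recurs throughout the simulation.

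\begin{theorem}\label{thm:lower}
Let $3\le T\le\sqrt n$. A distribution over $b$-bit GNNs that simulates $T$ iterations with error less than $1$ needs more than
$\lfloor(T-1)/2\rfloor\cdot\lfloor\log n/(30b)\rfloor$ layers.
\end{theorem}

The hard graph is a sequence of gadgets. The WL test crosses each gadget in two iterations, by comparing two sets of integers. For many layers a GNN sees these integers only modulo a small number, and the two sets are chosen to look the same modulo every small number. The proof is in Appendix~\ref{app:lower}.

We leave two gaps open. We do not know whether the square can be removed from the worst-case memory bound at polynomial depth, or whether the slowdown $n^{o(1)}$ can be reduced to $\polylog(n)$.

\appendix

\section{Omitted Proofs of Section~\ref{sec:first}}\label{app:first}

To prove Lemma~\ref{lem:draw}, we express a draw as a shallow random formula and then evaluate the formula with a small register.

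A \emph{formula} has a truth value at every node. An \emph{atom} is a constant, or the parity of a fixed set of bits of $c(v)$ or of one string $a_h(v)$. Formulas are built from atoms by negations, binary conjunctions and \emph{counting gates}. The counting gate $\#_{p,J}F$ holds at $v$ if the number of neighbors of $v$ satisfying $F$ lies in $J$ modulo $p$. Here $p$ is one of the first $2\lambda$ odd primes, and $J$ is the set of residues in which a fixed set of binary digits has odd parity. The largest of these primes is $p^*=O(\log^2n)$.

The \emph{depth} of a formula is the largest number of gates on a path from the root to an atom. Its \emph{counting depth} is the largest number of counting gates on such a path. Taking the parity or the conjunction of $N$ formulas adds $O(\log N)$ to the depth.

\subsection{Random Formulas for a Partition}

A \emph{separator} for a partition $P$ is a random formula that is always constant on the classes of $P$, and that takes different values on any two given classes with probability at least $1/32$. The constructions in the next two lemmas do not depend on the graph or on the partition.

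\begin{lemma}\label{lem:bias}
Let $2^{-O(\log^2n)}\le\epsilon\le1/2$. From a separator for $P$ one can build a random formula that is constant on the classes of $P$ and is $\epsilon$-biased on them. The depth increases by $O(\log\log n)$, and the counting depth does not increase.
\end{lemma}

\begin{proof}
We use the isolation method of~\cite{vv}. Take $\ell=100\lambda$ independent copies of the separator, and let $\Phi(v)\in\{0,1\}^\ell$ be their values at $v$. With probability at least $1-n^2(31/32)^\ell\ge1/2$, the map $\Phi$ is injective on classes. Choose $j$ uniformly from $\{1,\dots,\lambda+1\}$ and a uniformly random affine map $A:\mathbb F_2^\ell\to\mathbb F_2^j$. Let $F$ be the formula stating that $A(\Phi(v))=0$.

Fix a nonempty set $X$ of classes. With probability at least $1/(\lambda+1)$, the number $\xi=|X|2^{-j}$ lies in $[1/4,1/2]$. If this happens and $\Phi$ is injective, then by pairwise independence $F$ holds on exactly one class of $X$ with probability at least $\xi-\xi^2\ge3/16$. Overall, $F$ has odd sum on $X$ with probability at least $1/(11(\lambda+1))$.

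Take $\lceil11(\lambda+1)\ln(1/\epsilon)\rceil$ independent copies of $F$, and output the parity of a uniformly random subset of them. Except with probability $\epsilon$, some copy has odd sum on $X$, and in that case the sum of the output on $X$ is uniform modulo $2$. So the output is $\epsilon$-biased. We have added three levels of parities and conjunctions, each with $\polylog(n)$ inputs.
\end{proof}

\begin{lemma}\label{lem:step}
Let $a$ be one of the strings $a_h$, or the empty string. From a separator for $P$ one can build a separator for $\WL(P\vee a)$. The depth increases by $O(\log\log n)$, and the counting depth by at most one.
\end{lemma}

\begin{proof}
Add a uniformly random parity of the bits of $a$ to the separator, modulo $2$. The result separates nodes that differ in $a$ with probability $1/2$, and behaves as before on all other pairs. It is thus a separator for $P\vee a$. Lemma~\ref{lem:bias} turns it into a formula $F$ that is $1/2$-biased on $P\vee a$. With probability $1/2$ we output $F$. Otherwise we output $\#_{p,J}F$, where $p$ and the set of digits defining $J$ are uniformly random. Both formulas are constant on the classes of $\WL(P\vee a)$.

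Suppose that $\WL(P\vee a)$ separates $u$ and $v$. If $P\vee a$ separates them, then so does $F$ with probability at least $1/4$. Otherwise $\mu_{uv}$ is a nonzero integer vector on the classes of $P\vee a$. Following~\cite{aamand}, divide it by the largest power of two that divides all its entries. The classes with odd entries form a nonempty set, on which $F$ has odd sum with probability at least $1/4$. In that case $u$ and $v$ have different numbers of neighbors satisfying $F$.

The difference is at most $n$ in absolute value, so it has at most $\lambda$ prime divisors. The two residues modulo $p$ therefore differ with probability at least $1/2$, and then $J$ contains exactly one of them with probability $1/2$. Altogether, the output separates $u$ and $v$ with probability at least $\frac12\cdot\frac14\cdot\frac12\cdot\frac12=\frac1{32}$.
\end{proof}

\subsection{Evaluating a Formula with a Small Register}

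Direct recursion would keep a partial result for every level of the formula, which takes too much memory. We avoid this with the commutator method of~\cite{barrington,bc}, extended to counting gates.

\begin{lemma}\label{lem:eval}
A formula of depth $D$ and counting depth $d$ can be evaluated at all nodes by $2^{O(D)}((d+1)p^*)^{O(d)}$ layers that modify only a register with $O((d+1)p^*)$ values.
\end{lemma}

\begin{proof}
Let $\sigma$ be a permutation of $[q]$. A sequence of layers \emph{applies $\sigma$ under $F$} if, for every assignment of initial register values from $[q]$, its net effect is to apply $\sigma$ at the nodes satisfying $F$ and to leave the other nodes unchanged. We show by induction on $F$ that, for every $q\ge5$, every $3$-cycle $\sigma$ of $[q]$ can be applied under $F$ using only values in $[q+5dp^*]$. The lemma follows by starting all registers at $0$ and applying $(0\,1\,2)$ with $q=5$.

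We use the following fact. If two $3$-cycles $\alpha,\beta$ share exactly one point, then performing $\alpha,\beta,\alpha^{-1},\beta^{-1}$ in turn gives a $3$-cycle, their commutator. By relabeling, every $3$-cycle on a set of at least five points arises in this way.

An atom takes one layer. For $\neg F$, apply $\sigma$ everywhere and then $\sigma^{-1}$ under $F$. For $F\wedge F'$, write $\sigma$ as the commutator of $\alpha$ and $\beta$. Apply $\alpha$ under $F$, then $\beta$ under $F'$, then $\alpha^{-1}$ under $F$, and then $\beta^{-1}$ under $F'$. These steps cancel unless both formulas hold.

It remains to treat $\#_{p,J}F$. Let $q'$ be the least multiple of $p$ that is at least $\max(q,5p)$. Then $q'\le q+5p^*$. View the values in $[q']$ as pairs $(y,z)\in\Z_p\times[q'/p]$. Choose $3$-cycles $\alpha,\beta$ of $[q'/p]$ whose commutator is a $3$-cycle $\tau$. We relabel $[q']$ at all nodes by at most three transpositions, to be undone at the end. This lets us assume that $\sigma$ maps $(0,z)$ to $(0,\tau(z))$ and fixes all other values.

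Since $p$ is odd, the shift $y\mapsto y+1$ is a product of at most $q'$ three-cycles of $[q']$. By induction, it and its inverse can be applied under $F$, using values in $[q'+5(d-1)p^*]$. Below, a \emph{reading} is the sum modulo $p$ of the neighbors' current values of $y$. For each $s\in\Z_p$ in turn, perform these steps.
\begin{enumerate}[leftmargin=*]
\item Nodes with $y=0$ and reading $s$ apply $\alpha$ to $z$.
\item Apply the shift under $F$. Nodes whose reading lies in $s+J$ apply $\beta$ to $z$. Undo the shift.
\item Repeat Step 1 with $\alpha^{-1}$.
\item Repeat Step 2 with $\beta^{-1}$.
\end{enumerate}
Every step restores all values of $y$. Let $s_v$ be the initial reading of $v$, and let $n_v$ be the number of its neighbors satisfying $F$. Then $v$ reads $s_v$ in Steps 1 and 3, and $s_v+n_v$ in Steps 2 and 4. The four steps apply $\tau$ to $z$ if $y=0$, $s=s_v$ and $n_v\bmod p\in J$. In all other cases they cancel. The whole loop therefore applies $\sigma$ under $\#_{p,J}F$.

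A Boolean gate multiplies the number of layers by at most $4$. A counting gate multiplies it by $O(pq')$, and $q'=O((d+1)p^*)$ throughout. This gives the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:draw}]
A uniformly random parity of the bits of $c$ is a separator for $Q_0$. Apply Lemma~\ref{lem:step} with $a_0,\dots,a_{k-1}$, and then $h$ more times with the empty string. This gives a separator for $\WL^h(Q_k)$, which Lemma~\ref{lem:bias} turns into an $\epsilon$-biased formula. Its depth is $O(k\log\log n)$ and its counting depth is at most $2k$. By Lemma~\ref{lem:eval}, it is evaluated in $(\log n)^{O(k)}$ layers with a register of $\polylog(n)$ values. We add idle layers to make the length independent of the random choices.

Each layer evaluates at most one atom, and performs a constant number of comparisons, parities and arithmetic operations on numbers of $O(\log\log n)$ bits. This proves the bound on the circuit size.
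\end{proof}

\section{Omitted Proofs of Section~\ref{sec:second}}\label{app:second}

We use the following inequality of Bellare and Rompel~\cite{br}. If $\kappa\ge4$ is even and $Y$ is a sum of $\kappa$-wise independent variables in $[0,1]$ with $\mathbb E Y=\nu$, then
\[
\Pr[|Y-\nu|\ge A]\le8\big((\kappa\nu+\kappa^2)/A^2\big)^{\kappa/2}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
Choose the integer $g$ for which $\nu=|X|2^{-g-1}$ lies in $[M,2M)$. The bounds on $|X|$ give $E\le g<\lambda$. Let $Y$ be the number of elements of rank exactly $g$, so that $\mathbb EY=\nu$. Since $\nu\ge32\kappa$, the inequality with $A=\nu/2$ gives
\[
\Pr[Y\le16\kappa]\le8(1/8+1/256)^{\kappa/2}\le8\cdot2^{-\kappa}.
\]
Suppose that $Y>16\kappa$ and that no proposal of rank $g$ is received exactly once. Then there are at least $Y/3\ge\kappa$ disjoint pairs of elements, each with two equal proposals of rank $g$. By $2\kappa$-wise independence and a union bound, $\kappa$ such pairs exist with probability at most
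\[
\Big(|X|^2\cdot2^{-2g-2}\cdot\frac1{8M^2}\Big)^{\kappa}=\Big(\frac{\nu^2}{8M^2}\Big)^\kappa\le2^{-\kappa}.\qedhere
\]
\end{proof}

\section{Lower Bound: Number of Layers}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $m=2^b$, $\ell=\lfloor\log n/(30b)\rfloor$, $R=\lfloor(T-1)/2\rfloor$ and $K=\lceil n^{1/15}\rceil$. We may assume $\ell\ge1$. Then $m\le m^{2\ell}\le K$.

\emph{Two sets of integers.} For a subset of $\{K+1,\dots,K+K^3\}$, record how many of its elements lie in each residue class of each modulus $\pi\le K$. There are at most $(K^3+1)^{K^2}<2^{K^3}$ records, so two subsets have the same record. After removing their intersection, they are disjoint, nonempty and still have the same record. Let $W=2(K+K^3)+1$, and add to each set its image under $j\mapsto W-j$. We obtain disjoint sets $S,S'\subseteq\{K,\dots,W-K\}$ with the same record, each closed under this map.

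\emph{The graph.} It consists of blocks of $W$ nodes. To join two blocks with \emph{weight} $j$ means to place a $j$-regular bipartite graph between them. There are blocks $A_i,B_i$ for $0\le i\le R$, and blocks $Z_{i,j}$ for $1\le i\le R$ and $j\in S\cup S'$. Join $Z_{i,j}$ to $A_{i-1}$ with weight $j$ and to $B_{i-1}$ with weight $W-j$. Join it also to $A_i$ if $j\in S$, and to $B_i$ if $j\in S'$, with weight $\omega_i=1+(i\bmod2)$. One further block is joined to $A_0$ with weight $1$.

The graph has $O(TK^6)=O(n^{9/10})$ nodes. All nodes of a block have the same colors and the same features. By the symmetry of $S$ and $S'$, the blocks $Z_{i,j}$ have the same total weight to $A_{i-1}$ as to $B_{i-1}$.

\emph{The WL test.} The partition $\chi_1$ separates $A_0$ from $B_0$. Suppose that $\chi_s$ separates $A_{i-1}$ from $B_{i-1}$, but not $A_i$ from $B_i$. Then $\chi_{s+1}$ gives distinct colors to the blocks $Z_{i,j}$, because they have different numbers of neighbors with the color of $A_{i-1}$. These colors also differ from those of the blocks $Z_{i+1,j}$, whose degree is different. So $\chi_{s+2}$ separates $A_i$ from $B_i$. Since $2R+1\le T$, it follows that $\chi_T$ separates $A_R$ from $B_R$.

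\emph{The GNN.} Fix any $b$-bit GNN. We show by induction on $t$ that $A_i$ and $B_i$ have equal features after layer $t$ whenever $t\le i\ell$. This is clear for $t=0$. Let $1\le t\le i\ell$.

If $i<R$, then by the induction hypothesis the blocks $Z_{i+1,j}$ have all received the same aggregates in the first $t-1$ layers. They have a common feature, and contribute equally to the aggregates of $A_i$ and $B_i$ in layer $t$.

In each of the first $t-1$ layers, the aggregate of $Z_{i,j}$ has the form $j\alpha+(W-j)\beta+\omega_i\zeta$. Here $\alpha$ and $\beta$ are the messages of $A_{i-1}$ and $B_{i-1}$, and $\zeta$ is the common message of $A_i$ and $B_i$. By induction, $\alpha=\beta$ in all but at most $\ell$ of these layers, and then the aggregate does not depend on $j$. In each remaining layer it is periodic in $j$ with period at most $m^2$, since $j\ge m$ and $W-j\ge m$.

Hence the feature of $Z_{i,j}$ after layer $t-1$ depends only on $j$ modulo some $\pi\le m^{2\ell}\le K$. As $S$ and $S'$ have the same record, these blocks also contribute equally to $A_i$ and $B_i$. This completes the induction.

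Thus every $b$-bit GNN with at most $R\ell$ layers gives $A_R$ and $B_R$ the same label.
\end{proof}

\end{document}
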